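\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\mdfsetup{frametitlealignment=\centering}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}

\title{Transaction Fee Mechanism Design for Congested Blocks:\\
Extending EIP-1559 with Sealed Bids and Elastic Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fee mechanism of EIP-1559 is incentive compatible for users and myopic miners and resists off-chain agreements, provided the demand at the base fee fits in a block. This report gives a randomized extension that has all three guarantees with any number of transactions and unbounded values. It assumes sealed bids that use no gas unless included, a miner whose beliefs satisfy an elasticity condition, and enough room between the target and maximum block sizes. The miner's guarantee holds in expectation over its beliefs; the other two hold for all values. For anonymous mechanisms, equal-size transactions and regular i.i.d.\ values, the maximum block size we require is optimal up to a factor of about~2. It is asymptotically optimal among such mechanisms that act as posted prices in large markets.
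\end{abstract}

\tableofcontents

\section{TL;DR}

\subsection{A Brief Description of the Result}

Roughgarden~\cite[Section 6]{R20} proved three guarantees for the 1559 mechanism. It is incentive compatible for myopic miners (MMIC), it is proof against off-chain agreements (OCA-proof), and it is incentive compatible for users (UIC). The last requires that the transactions willing to pay the base fee and the miner's marginal cost fit in one block. Chung, Roughgarden and Shi~\cite{CRS} showed that no truthful mechanism removes this requirement in the standard model. They asked whether cryptography and Bayesian incentive notions could get around their theorem.

We show that they can, and that only the miner's guarantee needs to be Bayesian. Our \emph{rising-supply mechanism} collects sealed bids and gives the 1559 outcome whenever demand is at most the target block size~$T$. Beyond that point the price rises, and the mechanism releases more gas as it does so, up to the maximum block size~$G$. A miner who raises the price with fake transactions must cover the burn on the extra gas. The room needed for this is governed by an \emph{inelasticity index}~$\Lambda$. For a regular value distribution, $\Lambda$ is the largest factor by which a monopolist could increase its revenue by charging more than the 1559 price. It does not depend on the number of users.

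\subsection{Five Key Takeaways}

All five statements concern the sealed-bid model of Section~\ref{s:defs}, in which the protocol has its own randomness and excluded bids use no gas.
\begin{enumerate}
\item Suppose transactions have equal size and $G\ge\Lambda T$. The rising-supply mechanism is then UIC in dominant strategies and OCA-proof for every mempool. It is MMIC in expectation for every belief in an elasticity class of index~$\Lambda$. (Theorem~\ref{t:main})
\item The same holds for arbitrary gas limits up to $\varepsilon^2T$, where $0<\varepsilon\le1$, provided $G/T\ge(1+\varepsilon)\Lambda^{1+\varepsilon}+\varepsilon^2$. (Theorem~\ref{t:main})
\item With equal sizes, $G=2T$ and independent regular values, it is enough that the base fee be at least half of each user's monopoly price. (Corollary~\ref{c:half})
\item With equal sizes and atomless i.i.d.\ values above the 1559 price, consider any anonymous mechanism that has the three guarantees and gives the 1559 outcome up to~$T$. For regular values it needs $G\ge\Lambda(T-1)/2$. For families that act as posted prices in large markets, the exact threshold for $G/T$ is $\Lambda$, with or without regularity. (Theorems~\ref{t:two} and~\ref{t:exact})
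\item Some condition on beliefs is necessary. With equal sizes, there is a light-tailed distribution for which every anonymous mechanism with the three guarantees produces only empty blocks. (Theorem~\ref{t:none})
\end{enumerate}

\subsection{Organization of Report}

Section~\ref{s:known} covers earlier work and the idea behind the design, and Section~\ref{s:defs} sets up the model. Section~\ref{s:main} defines and analyzes the mechanism. Section~\ref{s:alt} proves the lower bounds, and Section~\ref{s:conc} lists what remains open.

\section{Congested Blocks: Obstacles and Ways Around Them}\label{s:known}

\subsection{Impossibility Results}

Chung and Shi~\cite{CS} ruled out non-trivial finite-block mechanisms that are UIC and resist collusion between the miner and one user. For OCA-proofness, which concerns the coalition of the miner and all users, Gafni and Yaish~\cite{GY24} ruled out deterministic single-slot mechanisms. Chung, Roughgarden and Shi~\cite[Theorem 6.9]{CRS} proved that no non-trivial truthful mechanism with a finite block, even a randomized one, is UIC, MMIC and OCA-proof. In their model the miner sees the bids and the protocol sees only the block. Their question about cryptography is in~\cite[Section 7.4]{CRS}.

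\subsection{Positive Results}

The closest work is that of Ganesh, Thomas and Weinberg~\cite[Appendix D]{GTW25}. They construct randomized mechanisms with all three guarantees, without cryptography, for equal-size transactions. These mechanisms respect a finite limit on executed transactions when values are bounded. We use their \emph{generalized position auctions}, in which a transaction's chance of inclusion depends on its bid and its rank, and their method of matching the burn to the allocation rule. Their Theorem~D.10, a sufficient condition against a miner who sees the bids, plays the role of our condition~(C3). The additions here are finite blocks with unbounded values, unequal gas limits, and upper and lower bounds on the block size in terms of elasticity.

Sealed-bid fee mechanisms were introduced by Shi, Chung and Wu~\cite{SCW}. We use the variant of~\cite{GTW24}, in which the miner may also censor. The latter paper studies a sealed second-price auction with a reserve chosen by the miner. Another line of work weakens the users' guarantee to a Bayesian one~\cite{CSZZ,GY22}, which our mechanism does not do.

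\begin{remark}[The Case $\Lambda=1$]
For equal sizes and $\Lambda=1$, our mechanism is a Vickrey auction with a burned reserve at or above the monopoly price. That fake bids do not pay in this case follows quickly from Myerson's theory~\cite{M81}. Komo, Kominers and Roughgarden~\cite{KKR} make a related observation about English auctions. The main work below concerns lower base fees.
\end{remark}

\subsection{An Informal Argument for a Rising Supply}

The following calculation is motivation only.
\begin{mdframed}[frametitle={Why Supply Should Rise with the Price}]
\begin{enumerate}
\item Suppose the protocol supplies $Q(z)$ gas at price $z$, and each unit costs the miner the price at which it is released. Let $e(z)$ be the elasticity of demand.
\item If fake bids raise the clearing price by $dz$, real users pay $(1-e(z))Q(z)\,dz$ more, while the miner's cost grows by $zQ'(z)\,dz$.
\item The deviation is unprofitable if $zQ'(z)/Q(z)+e(z)\ge1$. In words, the elasticities of supply and demand should sum to at least one.
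\item Supply therefore has to grow only at prices where demand is inelastic. It can stay bounded even though prices do not.
\end{enumerate}
\end{mdframed}
In a finite market, a fake bid can also raise prices by narrowly losing, which costs nothing. We randomize the supply to deal with this.

\section{Incentive-Compatible Sealed-Bid Mechanisms}\label{s:defs}

\subsection{The Basic Model}

Fix a base fee $r\ge0$ and a marginal cost $\mu\ge0$ of gas to the miner. Assume that the \emph{1559 price} $\rho:=r+\mu$ is positive. A transaction $t$ has a gas limit $g_t\in(0,\bar g]$, and a value $v_t\ge0$ and bid $b_t\ge0$ per unit of gas. Fake transactions have value~0 and may use any permitted gas limit and any unused identifier. In the \emph{equal-size case}, every gas limit is~1 and $T,G$ are positive integers.

The miner sees the mempool $M$ and its gas limits, but not the bids. It forwards to the protocol a finite set $N$, made up of any subset of $M$ and any fake transactions. The protocol opens all the forwarded bids. Using its own randomness, it then chooses a block $B\subseteq N$, whose total gas must be at most $G$ in every realization. Each $t\in B$ pays $p_t\ge0$ to the miner and burns $q_t\ge0$ per unit of gas, with $p_t+q_t\le b_t$. Other transactions pay nothing and use no gas. As in~\cite{GTW24}, the cryptography is idealized.

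All parties are risk neutral, so only three expectations over the protocol's randomness matter:
\[
y_t=g_t\Prob[t\in B],\qquad
P_t=\E\big[(p_t+q_t)g_t\one[t\in B]\big],\qquad
K=\E\sum_{t\in B}(q_t+\mu)g_t.
\]
A user's utility is the sum of $v_ty_t-P_t$ over the transactions it submits. The miner's utility is $\sum_{t\in N\cap M}P_t-K$. The joint utility of the miner and all users is $\sum_{t\in N}v_ty_t-K$.

\begin{definition}[Agreement with 1559]
A mechanism \emph{agrees with 1559 up to $T$} if the following holds whenever the forwarded transactions bidding at least $\rho$ have total gas at most $T$. Exactly those transactions are included, each with $q_t=r$ and $p_t=\mu$.
\end{definition}
This is the equilibrium outcome of the 1559 mechanism identified in~\cite{R20}.

\subsection{Three Game-Theoretic Guarantees}

An honest miner forwards $M$, and an honest user submits one transaction with $b_t=v_t$.

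\begin{definition}[UIC]
A mechanism is \emph{UIC} if, given an honest miner and any bids of the others, no user gains by changing its bid, abstaining, or adding fake transactions, alone or in combination.
\end{definition}

\begin{definition}[OCA-Proof]
A mechanism is \emph{OCA-proof} if, for every mempool and all values, honest behavior maximizes joint utility over all choices of bids, fake transactions and forwarded sets.
\end{definition}

Both definitions ask for more than their counterparts in~\cite{R20}. The second is called \emph{global side-contract-proofness} in~\cite{CRS}; the colluding parties know every value.

\begin{definition}[MMIC for a Belief]
A \emph{belief} is a joint distribution of $(v_t)_{t\in M}$ with finite means, representing all the miner knows. A mechanism is \emph{MMIC for the belief} if, with honest users, forwarding exactly $M$ maximizes the miner's expected utility.
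\end{definition}

\subsection{Elastic Beliefs}

For a value distribution $F$, let $S(z)=\Prob[v\ge z]$ and $R(z)=zS(z)$. Being monotone, $S$ is differentiable almost everywhere. Where $S(z)>0$, the elasticity of demand is $e(z)=-zS'(z)/S(z)$. All value distributions in this report have finite means.

\begin{definition}[$\eta$-Elastic Belief]
Let $\eta:[\rho,\infty)\to[0,1]$ be measurable. A distribution is \emph{$\eta$-elastic} if
\begin{equation}\label{eq:elastic}
-zS'(z)\ge(1-\eta(z))S(z)\quad\text{for almost every }z\ge\rho.
\end{equation}
A belief is $\eta$-elastic if the conditional distribution of each value, given the other values, is almost surely $\eta$-elastic. The \emph{inelasticity index} of $\eta$ is
\[
\Lambda=\exp\int_\rho^\infty\frac{\eta(z)}{z}\,dz.
\]
For a distribution $F$, let $\eta_F=\max\{0,1-e\}$ where $S>0$ and $\eta_F=0$ elsewhere. Write $\Lambda_F$ for its index.
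\end{definition}
Values in an $\eta$-elastic belief may be unbounded, correlated and differently distributed.

\begin{example}[Regular Distributions]\label{ex:reg}
A distribution is \emph{regular} if it has a density that is positive on an interval and zero outside it, and $z+S(z)/S'(z)$ is nondecreasing on that interval. Then $R$ rises up to a \emph{monopoly price} and is nonincreasing afterward. Because $(\log R)'=(1-e)/z$, a regular $F$ with $S(\rho)>0$ has
\[
\Lambda_F=\max_{z\ge\rho}R(z)/R(\rho)<\infty.
\]
\end{example}

\section{Formal Analysis of the Rising-Supply Mechanism}\label{s:main}

\begin{theorem}[All Three Guarantees Under Congestion]\label{t:main}
In the sealed-bid model, let $\eta$ have index $\Lambda<\infty$. Suppose that either
\begin{itemize}
\item[(i)] transactions have equal size and $G\ge\Lambda T$; or
\item[(ii)] $\bar g=\varepsilon^2T$ with $0<\varepsilon\le1$, and $G\ge(1+\varepsilon)\Lambda^{1+\varepsilon}T+\bar g$.
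\end{itemize}
Then the rising-supply mechanism agrees with 1559 up to $T$. For mempools of every size it is UIC, OCA-proof, and MMIC for every $\eta$-elastic belief.
\end{theorem}

Sections~\ref{ss:sched} and~\ref{ss:mech} construct the mechanism. Theorems~\ref{t:mmic}, \ref{t:uic} and~\ref{t:oca} then prove the three guarantees, under the hypotheses of Theorem~\ref{t:main}.

\subsection{Supply Schedules}\label{ss:sched}

A supply schedule gives the probability $w(z,s)$ that more than $s$ gas is on offer at price $z$. Put $G'=G$ in case~(i) and $G'=G-\bar g$ in case~(ii).

\begin{lemma}[A Safe Supply Schedule]\label{l:sched}
There is a function $w:[\rho,\infty)\times[0,\infty)\to[0,1]$, nonincreasing in $s$ and of the form $w(z,s)=w(\rho,s)+\int_\rho^z\dot w(x,s)\,dx$ with $\dot w\ge0$, such that:
\begin{itemize}
\item[(C1)] $w(\rho,s)=1$ for $s<T$;
\item[(C2)] $\int_0^\infty w(z,s)\,ds\le G'$ for all $z$;
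\item[(C3)] for all $z,s$ and every finite list of permitted gas limits with $\sum_ig_i\le s$,
\[
\eta(z)\sum_i\big[w(z,s-g_i)-w(z,s)\big]\le z\,\dot w(z,s).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau(z)=\int_\rho^z\eta(x)\,dx/x$, so that $0\le\tau(z)\le\log\Lambda$.

\emph{Case (i).} Let $Y$ be the Yule process that starts at $T$ and jumps from $j$ to $j+1$ at rate $j$. It satisfies $\E Y(\tau)=Te^\tau$ and $\frac{d}{d\tau}\Prob[Y(\tau)>j]=j\Prob[Y(\tau)=j]$; see~\cite[Chapter XVII]{F68}. Set
\[
w(z,s)=\Prob[Y(\tau(z))>s].
\]
Then (C1) and (C2) hold. For (C3), let $j=\lfloor s\rfloor$. The sum has at most $j$ terms, each equal to $\Prob[Y(\tau(z))=j]$, while $z\dot w(z,s)=\eta(z)\,j\,\Prob[Y(\tau(z))=j]$.

\emph{Case (ii).} Let $\theta=\varepsilon T$ and $a=a(z)=e^{(1+\varepsilon)\tau(z)}\ge1$. Set
\[
w(z,s)=\min\big\{1,\ e^{(T-s/a)/\theta}\big\}.
\]
Then (C1) holds, and (C2) follows from $\int_0^\infty w\,ds=a(T+\theta)\le\Lambda^{1+\varepsilon}(1+\varepsilon)T$. If $s\le aT$, the left side of (C3) is zero, and we take $\dot w=0$. If $s>aT$, then
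\[
z\dot w(z,s)=(1+\varepsilon)\,\eta(z)\,\frac{s}{a\theta}\,w(z,s).
\]
We have $g_i/(a\theta)\le\varepsilon$, and $e^x-1\le(1+\varepsilon)x$ for $0\le x\le\varepsilon\le1$. Hence
\[
w(z,s-g_i)-w(z,s)\le\big(e^{g_i/(a\theta)}-1\big)w(z,s)\le(1+\varepsilon)\frac{g_i}{a\theta}\,w(z,s).
\]
Summing over $i$ gives (C3).
\end{proof}

\subsection{The Rising-Supply Mechanism}\label{ss:mech}

Extend $w$ by zero to $z<\rho$, and write
\[
\Delta(z;d,g)=\int_d^{d+g}w(z,s)\,ds.
\]
This quantity is nondecreasing in $z$ and nonincreasing in $d$. Sort the forwarded transactions by decreasing bid, breaking ties by a fixed order on identifiers. Let $d_t$ be the total gas ahead of $t$. Let $D(z)$ be the total gas bidding at least $z$, and $D_{-t}(z)$ the same total without~$t$. Define
\begin{align}
W(N)&=\int_0^\infty\Delta(z;0,D(z))\,dz=\sum_{t\in N}\int_0^{b_t}\Delta(z;d_t,g_t)\,dz,\label{eq:W}\\
U_t(N)&=W(N)-W(N\setminus\{t\})=\int_0^{b_t}\Delta(z;D_{-t}(z),g_t)\,dz.\label{eq:U}
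\end{align}
The two expressions in~\eqref{eq:W} agree because the intervals $[d_t,d_t+g_t)$ with $b_t\ge z$ partition $[0,D(z))$. We write $W(N,\bb)$ when the bids need to be shown.

\begin{definition}[Rising-Supply Mechanism]\label{d:mech}
The mechanism has
\[
y_t=\Delta(b_t;d_t,g_t),\qquad P_t=b_ty_t-U_t(N),\qquad K=\sum_{t\in N}b_ty_t-W(N).
\]
\end{definition}
These are Vickrey--Clarke--Groves payments with production cost $K$. Before checking that they can be realized, we record two properties of $W$.\footnote{The link between subgradients and truthfulness is classical~\cite{Ro87}. So is the use of submodularity to show that Vickrey payments resist fake bids by buyers and that revenue grows with the set of bidders~\cite{AM06,YSM}.}

\begin{lemma}[Properties of $W$]\label{l:W}\leavevmode
\begin{itemize}
\item[(a)] Adding a transaction never decreases $W$, and adding a zero bid leaves it unchanged. Adding a transaction never increases any $U_t$. Consequently $\sum_{t\in J}U_t(N)\le W(N)-W(N\setminus J)$ for all $J\subseteq N$.
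\item[(b)] For all bid vectors $\bb,\vv$ on $N$,
\[
W(N,\vv)\ge W(N,\bb)+\sum_t(v_t-b_t)y_t(\bb)=\sum_tv_ty_t(\bb)-K(\bb).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part~(a) follows from~\eqref{eq:U}. For its last claim, remove the members of $J$ one at a time.

For~(b), compute the $d_t$ under $\bb$. The intervals $[d_t,d_t+g_t)$ are disjoint and $w$ is nonincreasing in $s$, so
\[
\sum_{t:v_t\ge z}\Delta(z;d_t,g_t)\le\Delta\Big(z;0,\sum_{t:v_t\ge z}g_t\Big).
\]
Integrating over $z$ gives $W(N,\vv)\ge\sum_t\int_0^{v_t}\Delta(z;d_t,g_t)\,dz$. The $t$th integrand is nondecreasing and equals $y_t(\bb)$ at $z=b_t$. Its integral is thus at least $\int_0^{b_t}\Delta(z;d_t,g_t)\,dz+(v_t-b_t)y_t(\bb)$. Now apply~\eqref{eq:W}.
\end{proof}

\begin{lemma}[Implementation]
The quantities in Definition~\ref{d:mech} are realized by a mechanism that never exceeds $G$ gas and agrees with 1559 up to $T$.
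\end{lemma}

\begin{proof}
By (C2), applied at the highest bid, the vector $(y_t/g_t)_t$ lies in the polytope $\{x\in[0,1]^N:\sum_tg_tx_t\le G'\}$. Write it as a convex combination of vertices and draw a vertex accordingly. In case~(i) every vertex is integral. In case~(ii) a vertex has at most one fractional coordinate, and we include that transaction with the corresponding probability. In either case the block uses at most $G$ gas and has the required inclusion probabilities.

The integrands for $t$ in~\eqref{eq:W} and~\eqref{eq:U} vanish below $\rho$ and are at most $y_t$. Together with Lemma~\ref{l:W}(a) for $J=N$, this gives
\[
\rho y_t\le P_t\le b_ty_t\qquad\text{and}\qquad\rho\sum_ty_t\le K\le\sum_tP_t.
\]
Choose $\beta\in[0,1]$ with $K=\rho\sum_ty_t+\beta\sum_t(P_t-\rho y_t)$. Charge an included transaction
\[
q_t=r+\beta(P_t/y_t-\rho),\qquad p_t=\mu+(1-\beta)(P_t/y_t-\rho).
\]
These amounts are nonnegative, sum to at most $b_t$, and produce the required $P_t$ and $K$.

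If $D(\rho)\le T$, then (C1) gives $y_t=g_t$ and $U_t=(b_t-\rho)g_t$ whenever $b_t\ge\rho$. So $P_t/y_t=\rho$, and the outcome is that of 1559.
\end{proof}

\subsection{The Mechanism Is Incentive Compatible for Myopic Miners}

\begin{theorem}[MMIC for Elastic Beliefs]\label{t:mmic}
The rising-supply mechanism is MMIC for every $\eta$-elastic belief.
\end{theorem}

\begin{proof}
It suffices to consider a deterministic deviation, which forwards a set $N\subseteq M$ and some fake transactions with fixed bids. We show that the miner does at least as well without the fakes, and then at least as well with $N=M$. Unprimed quantities refer to $N$ alone, and primed ones to $N$ with the fakes. Let $f(z)$ be the fake gas bidding at least $z$.

\emph{The cost of the fakes.} Integration by parts gives, for $b\ge\rho$,
\[
b\,w(b,s)-\int_\rho^bw(z,s)\,dz=\rho\,w(\rho,s)+\int_\rho^bz\dot w(z,s)\,dz.
\]
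Take $b=b_t$, integrate over $s\in[d_t,d_t+g_t)$, and sum over the $t$ with $b_t\ge\rho$. By~\eqref{eq:W},
\[
K=\rho\int_0^{D(\rho)}w(\rho,s)\,ds+\int_\rho^\infty\!\int_0^{D(z)}z\dot w(z,s)\,ds\,dz.
\]
The same formula holds for $K'$ with $D+f$ in place of $D$. Therefore
\begin{equation}\label{eq:cost}
K'-K\ge\int_\rho^\infty\!\int_{D(z)}^{D(z)+f(z)}z\dot w(z,s)\,ds\,dz.
\end{equation}

\emph{The gain from the fakes.} Fix $t\in N$ and condition on all other values. Let $\delta_t(z)$ be the expected gas that $t$ loses because of the fakes when it bids $z$. Fakes can only increase $d_t$, so $0\le\delta_t\le g_t$. Also $\delta_t$ vanishes below $\rho$ and above the highest fake bid. Except at the finitely many $z$ that tie with another bid,
\begin{equation}\label{eq:delta}
\delta_t(z)=\Delta(z;D_{-t}(z),g_t)-\Delta(z;D_{-t}(z)+f(z),g_t).
\end{equation}
Hence, by~\eqref{eq:U},
\[
P'_t-P_t=\int_0^{v_t}\delta_t(z)\,dz-v_t\delta_t(v_t).
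\]
Let $S$ be the conditional survival function of $v_t$. The first term has conditional expectation $\int\delta_tS\,dz$. The absolutely continuous part of the distribution of $v_t$ has density $-S'$. So by~\eqref{eq:elastic} the conditional expectation of $v_t\delta_t(v_t)$ is at least
\[
\int z\,\delta_t(z)(-S'(z))\,dz\ge\int(1-\eta(z))\,\delta_t(z)S(z)\,dz.
\]
Subtracting and removing the conditioning,
\[
\E[P'_t-P_t]\le\E\int_\rho^\infty\eta(z)\,\delta_t(z)\,\one[v_t\ge z]\,dz.
\]
When $v_t\ge z$ we have $D_{-t}(z)=D(z)-g_t$, and~\eqref{eq:delta} equals $\int_{D(z)}^{D(z)+f(z)}[w(z,s-g_t)-w(z,s)]\,ds$. Summing over $t$,
\begin{equation}\label{eq:gain}
\E\sum_{t\in N}(P'_t-P_t)\le\E\int_\rho^\infty\!\int_{D(z)}^{D(z)+f(z)}\eta(z)\sum_{t\in N:\,v_t\ge z}\big[w(z,s-g_t)-w(z,s)\big]\,ds\,dz.
\end{equation}
The gas limits in the inner sum total $D(z)\le s$. By (C3) and~\eqref{eq:cost}, the right side of~\eqref{eq:gain} is at most $\E[K'-K]$. The fakes are therefore unprofitable.

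\emph{Censorship.} Without fakes the miner's utility is $\Pi(N)=W(N)-\sum_{t\in N}U_t(N)$. For all values and every $t\in N$, Lemma~\ref{l:W}(a) gives
\[
\Pi(N)-\Pi(N\setminus\{t\})=\sum_{t'\in N\setminus\{t\}}\big[U_{t'}(N\setminus\{t\})-U_{t'}(N)\big]\ge0.
\]
So $\Pi$ is monotone, and $\Pi(N)\le\Pi(M)$.
\end{proof}

\subsection{The Mechanism Is Always Incentive Compatible for Users}

\begin{theorem}[UIC]\label{t:uic}
The rising-supply mechanism is UIC.
\end{theorem}

\begin{proof}
Let $O$ be the transactions of the other users. Suppose the creator of $t$ submits a set $J$, consisting of fakes and possibly $t$, with arbitrary bids. Its utility is
\[
\sum_{j\in J}(v_j-b_j)y_j+\sum_{j\in J}U_j\le\sum_{j\in J}(v_j-b_j)y_j+W(O\cup J,\bb)-W(O),
\]
by Lemma~\ref{l:W}(a). By Lemma~\ref{l:W}(b) this is at most $W(O\cup J,(\bb_O,\vv_J))-W(O)$. Fakes have value zero, so Lemma~\ref{l:W}(a) bounds the last expression by $W(O\cup\{t\},(\bb_O,v_t))-W(O)$. That is the honest utility.
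\end{proof}

\subsection{The Mechanism Is Always OCA-Proof}

\begin{theorem}[OCA-Proofness]\label{t:oca}
The rising-supply mechanism is OCA-proof.
\end{theorem}

\begin{proof}
An agreement that forwards $N$ with bids $\bb$ has joint utility $\sum_{t\in N}v_ty_t(\bb)-K(\bb)$. By Lemma~\ref{l:W} this is at most $W(N,\vv)\le W(M,\vv)$, which is the honest joint utility.
\end{proof}

This completes the proof of Theorem~\ref{t:main}. One choice of $\eta$ requires no estimate of demand.

\begin{corollary}[A Condition on the Base Fee]\label{c:half}
For equal sizes and $G\ge T$, there is a sealed-bid mechanism depending only on $r,\mu,T,G$ that agrees with 1559 up to $T$ and is UIC and OCA-proof. It is MMIC whenever the miner believes that values are independent and regular, with monopoly prices at most $\rho G/T$.
\end{corollary}

\begin{proof}
Take $\eta=1$ on $[\rho,\rho G/T]$ and $\eta=0$ afterward, so that $\Lambda=G/T$. Condition~\eqref{eq:elastic} is automatic on the first range and says $R'\le0$ on the second.
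\end{proof}

\begin{example}[A Demand Spike]
The example in~\cite[Table 2]{R20} has $T=12.5$M, $G=25$M, $\mu=0$ and demand proportional to $200-z$. The base fee starts at $100/3$ gwei and is too low for the 1559 mechanism's UIC guarantee in five of the eight periods. Model this demand by i.i.d.\ values uniform on $[0,200]$. By Example~\ref{ex:reg}, $\Lambda_F\le1.8$ at every base fee of at least $100/3$. Since $1.06\cdot1.8^{1.06}+0.06^2<2$, Theorem~\ref{t:main}(ii) applies at all such base fees, for gas limits up to 45{,}000 and any number of users.
\end{example}

\section{Alternative Designs}\label{s:alt}

Could another design use smaller blocks, or drop the condition on beliefs? Throughout this section transactions have equal size, and values are i.i.d.\ from an atomless distribution $F$ with finite mean. Mechanisms are measurable and \emph{anonymous}: identifiers affect $y_t$, $P_t$ and $K$ only by breaking ties among equal bids.

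\begin{definition}[Sound Mechanism]
A mechanism is \emph{sound for $F$} if it is OCA-proof and, for every number of users,
\begin{itemize}
\item[(i)] it is MMIC for the belief that values are i.i.d.\ from $F$; and
\item[(ii)] a user with any value $z\ge0$ maximizes its expected utility by bidding $z$, when the other bids are i.i.d.\ from $F$.
\end{itemize}
\end{definition}
Condition~(ii) is weaker than UIC. None of the deviations below requires censorship, so the lower bounds also apply when the miner cannot censor, as in~\cite{SCW}.

\subsection{How Quickly Can Prices Rise?}

For a sound mechanism, let $W(\vv)$ now denote the honest joint utility. With $n$ users, let $x_n(z)$ be the inclusion probability of a user bidding $z$. Let $u_n$ be a user's expected utility, and let $h_n=\E[v\,x_n(v)]$. The next lemma considers a miner who pretends that there is one more user.\footnote{Fake bidders that inflate apparent competition are also studied by Zeng~\cite{Z25}.}

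\begin{lemma}[One More User]\label{l:one}
Every mechanism that is sound for $F$ satisfies the following.
\begin{itemize}
\item[(a)] $W(\vv)\ge W(\bb)+\sum_t(v_t-b_t)y_t(\bb)$ for all $\vv,\bb$, and $W(\vv,0)=W(\vv)$.
\item[(b)] A user $t$ with value $z$ has expected utility $\int_0^zx_n=\E[W(z,\vv_{-t})-W(\vv_{-t})]$.
\item[(c)] For $n\ge2$,
\[
\frac{u_n}{n-1}-\frac{u_{n+1}}{n}\le\frac{h_{n+1}}{n(n-1)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part~(a) follows from OCA-proofness. Users with values $\vv$ can bid $\bb$, a user with value zero can abstain, and a fake zero bid can be added.

By~(a), $W$ is convex with subgradient $(y_t)_t$. So $W(z,\vv_{-t})-W(\vv_{-t})=\int_0^zy_t(s,\vv_{-t})\,ds$. By condition~(ii), a user's expected utility is a convex function of its value with subgradient $x_n$. It vanishes at zero because a zero bid pays nothing. This proves~(b).

Let $\omega_n=\E W(v_1,\dots,v_n)$. By~(b), $u_n=\omega_n-\omega_{n-1}$. The honest miner earns $\Pi_n=\omega_n-nu_n$, and so $\Pi_{n+1}-\Pi_n=n(u_n-u_{n+1})$. A miner with $n$ users who adds one fake bid drawn from $F$ earns $\Pi_{n+1}$ less that bid's expected payment, which is $h_{n+1}-u_{n+1}$. MMIC thus gives $n(u_n-u_{n+1})\le h_{n+1}-u_{n+1}$, and this rearranges to~(c).
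\end{proof}

\subsection{Smaller Maximum Block Sizes}

The next two theorems take $F$ to be supported in $[\rho,\infty)$. Conditioning a distribution on $v\ge\rho$ changes neither its elasticity above $\rho$ nor its index. Let $V(\xi)=\sup\{z:S(z)\ge\xi\}$ for $0<\xi\le1$, and let $V(\xi)=0$ for $\xi>1$.

\begin{theorem}[A Lower Bound for All Sound Mechanisms]\label{t:two}
Let $F$ be regular and supported in $[\rho,\infty)$, and let $T\ge2$. If a mechanism is sound for $F$ and agrees with 1559 up to $T$, then $G\ge\Lambda_F(T-1)/2$.
\end{theorem}

\begin{proof}
Let $\bar v$ be the mean of $F$. Agreement with 1559 gives $G\ge T$ and $u_T=\bar v-\rho$. Sum Lemma~\ref{l:one}(c) over $n\ge T$, using $0\le u_n\le\bar v$ and $\sum_{n\ge m}\frac1{n(n-1)}=\frac1{m-1}$. This yields
\[
\frac{\rho}{T-1}\ge\sum_{n\ge T}\frac{\bar v-h_{n+1}}{n(n-1)}.
\]
With $n+1$ users, each is included with probability at most $G/(n+1)$. Hence
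\[
\bar v-h_{n+1}\ge\int_0^1V(\xi)\,\one[\xi>G/(n+1)]\,d\xi.
\]
The indicator equals~1 exactly when $n\ge\lfloor G/\xi\rfloor$, and $\lfloor G/\xi\rfloor\ge T$. Exchanging the sum and the integral,
\[
\frac{\rho}{T-1}\ge\int_0^1\frac{V(\xi)}{\lfloor G/\xi\rfloor-1}\,d\xi\ge\frac1G\int_0^1\xi V(\xi)\,d\xi.
\]
Regularity makes $\xi V(\xi)$ concave, so its integral is at least half its maximum. By Example~\ref{ex:reg} that maximum is $\rho\Lambda_F$.
\end{proof}

\subsection{Designs That Act Like Posted Prices}

The ideal outcome in~\cite{R20} serves the highest-value transactions at a common price. For designs that approach such an outcome in large markets, the factor of~2 disappears.

\begin{definition}[Posted-Price Family]
A \emph{posted-price family for $F$ with ratio $\gamma<\infty$} has one mechanism for each $T$. Each is sound for $F$ and agrees with 1559 up to $T$, and the maximum block sizes satisfy $G_T/T\to\gamma$. In addition, for each $\nu\ge1$ there is a price $\pi(\nu)$ such that, as $T\to\infty$, $x_{\lfloor\nu T\rfloor}(z)$ tends to~1 for $z>\pi(\nu)$ and to~0 for $z<\pi(\nu)$.
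\end{definition}

\begin{theorem}[The Exact Threshold for Posted-Price Families]\label{t:exact}
Let $F$ be atomless, have finite mean, and be supported in $[\rho,\infty)$. A posted-price family for $F$ with ratio $\gamma$ exists if and only if $\gamma\ge\Lambda_F$.
\end{theorem}

\begin{proof}
Let $\bar z=\sup\{z:S(z)>0\}$, which may be infinite.

\emph{Sufficiency.} Apply Theorem~\ref{t:main}(i) with $\eta=\eta_F$ and $G_T=\lceil\gamma T\rceil$. For $z\ge\rho$, $x_n(z)$ is the probability that $Y(\tau(z))$ exceeds an independent binomial variable with parameters $n-1$ and $S(z)$. The process $Y$ is a sum of $T$ independent Yule processes started at~1. By the law of large numbers, $x_{\lfloor\nu T\rfloor}(z)$ tends to~1 if $\nu S(z)<e^{\tau(z)}$ and to~0 if $\nu S(z)>e^{\tau(z)}$.

Since $\log S$ is nonincreasing, its increments are at most the integrals of its derivative. So~\eqref{eq:elastic} makes $zS(z)e^{-\tau(z)}$ nonincreasing. Thus $Se^{-\tau}$ falls continuously and strictly from 1 to~0 on $[\rho,\bar z)$. Take $\pi(\nu)$ to be the point where it equals $1/\nu$.

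\emph{Necessity.} Consider any posted-price family, and put $Q(\nu)=\nu S(\pi(\nu))$. Feasibility gives $Q(\nu)\le\gamma$, and agreement with 1559 gives $\pi(1)=\rho$.

\emph{Step 1: if $z\ge\rho$, $\pi(a)\le z$, $c>1$ and $cz<\bar z$, then $\pi(ca)\le cz$.} Define the bounded nonincreasing functions
\[
\bar u(x)=\int_x^\infty S,\qquad\bar h(x)=\bar u(x)+xS(x)=\E\big[v\,\one[v\ge x]\big].
\]
By Lemma~\ref{l:one}(b) and dominated convergence, $u_{\lfloor sT\rfloor}\to\bar u(\pi(s))$ and $h_{\lfloor sT\rfloor}\to\bar h(\pi(s))$. Let $b=ca$ and $a\le a'<b$. Sum Lemma~\ref{l:one}(c) over $\lfloor a'T\rfloor\le n<\lfloor bT\rfloor$ and multiply by $T$. Bounded convergence gives
\begin{equation}\label{eq:limit}
\frac{\bar u(\pi(b))}{b}\ge\frac{\bar u(\pi(a'))}{a'}-\int_{a'}^b\frac{\bar h(\pi(s))}{s^2}\,ds.
\end{equation}
Let $\ell(s)=zs/a$. The derivative of $\bar u(\ell(s))/s$ is $-\bar h(\ell(s))/s^2$, so~\eqref{eq:limit} is an equality when $\ell$ replaces $\pi$.

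Suppose $\pi(b)>\ell(b)$, and let $a^*=\sup\{s\in[a,b]:\pi(s)\le\ell(s)\}$. On $(a^*,b]$ we have $\bar h(\pi(s))\le\bar h(\ell(s))$. Letting $a'\to a^*$ in~\eqref{eq:limit} through points with $\pi(a')\le\ell(a')$ therefore gives $\bar u(\pi(b))\ge\bar u(\ell(b))$. This is a contradiction, because $\ell(b)=cz<\bar z$ and $\bar u$ is strictly decreasing below $\bar z$.

\emph{Step 2: $Q$ is nondecreasing.} Let $\nu<\nu'$. Draw profiles $\vv$ and $\vv'$ with $\lfloor\nu T\rfloor$ and $\lfloor\nu'T\rfloor$ users, and sort each in decreasing order. Let $y_i$ and $y'_i$ be their inclusion probabilities, with $v_i=y_i=0$ for $i>\lfloor\nu T\rfloor$. Either group can imitate the other's bids rank by rank, using abstentions or fakes. Adding the two OCA-proofness inequalities gives
\[
\sum_i(v'_i-v_i)(y'_i-y_i)\ge0.
\]
View these sequences as step functions of $\xi=i/T$. Since $F$ has finite mean, its empirical quantile function converges in expected $L^1$ distance. So $(v_i)$ converges in this sense to $V(\xi/\nu)$. Also, with $n=\lfloor\nu T\rfloor$,
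\[
\E\sum_{i\le n}\big|y_i-\one[v_i>\pi(\nu)]\big|=n\,\E\big|x_n(v)-\one[v>\pi(\nu)]\big|=o(T),
\]
so the bounded sequence $(y_i)$ converges to $\one[\xi<Q(\nu)]$. The same holds for the primed sequences. In the limit,
\[
\int_{Q(\nu)}^{Q(\nu')}\big[V(\xi/\nu')-V(\xi/\nu)\big]\,d\xi\ge0.
\]
The integrand is positive on $(0,\nu')$, because $V$ is positive and strictly decreasing on $(0,1]$. Hence $Q(\nu')\ge Q(\nu)$.

\emph{Step 3: the bound.} For $\rho\le z<\bar z$, let $m(z)=\sup\{\nu:\pi(\nu)\le z\}$ and $A(z)=m(z)S(z)$. Then $A(\rho)\ge1$, and $A\le\gamma$ because $Q\le\gamma$. By Step~1, $A(z)/R(z)=m(z)/z$ is nondecreasing.

The function $A$ is nondecreasing as well. Indeed, if $z<z'$, $\pi(\nu)\le z$ and $\nu'>m(z')$, then Step~2 gives
\[
\nu S(z)\le Q(\nu)\le Q(\nu')\le\nu'S(z').
\]
Take the supremum over $\nu$ and the infimum over $\nu'$.

It follows that $(\log A)'\ge\max\{0,(\log R)'\}=\eta_F(z)/z$ almost everywhere on $[\rho,\bar z)$. A nondecreasing function grows by at least the integral of its derivative, so $\log\gamma\ge\log\Lambda_F$.
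\end{proof}

\begin{remark}[Prices in a Large Market]
Let $F$ in Theorem~\ref{t:exact} be regular. Then $e^{\tau(z)}=R(z)/\rho$ up to the monopoly price. With $\nu T$ users, the limiting price of the rising-supply mechanism is therefore $\nu\rho$ until it reaches the monopoly price. After that it is the market-clearing price for a block of size $\Lambda_FT$.
\end{remark}

\subsection{Dropping the Condition on Beliefs}

Sealing the bids is not enough by itself.

\begin{theorem}[A Distribution with No Useful Mechanism]\label{t:none}
Let $F$ have density proportional to
\[
\exp(-e^z)+\sum_{j\ge2}2^{-j!}\,\one[\,j!\le z\le j!+1\,]\qquad(z\ge0).
\]
For every finite $G$, a mechanism that is sound for $F$ includes every transaction with probability zero.
\end{theorem}

\begin{proof}
Let $a=j!$ and $a_-=(j-1)!+1$, and take limits as $j\to\infty$, so that $a_-=o(a)$. Call a value \emph{low} if it is at most $a_-$, \emph{high} if it lies in $[a,a+1]$, and \emph{stray} otherwise. Let $\alpha$ be the probability of a high value. From the density, $\E[v\,\one[v\text{ is stray}]]=o(\alpha)$. Fix $\lambda>0$ and take $n=\lfloor\lambda/\alpha\rfloor$ users. The number $X$ of high values converges in distribution to a Poisson variable $X_\lambda$ with mean $\lambda$. The expected sum of the stray values tends to zero.

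Write $a\one_k$ for $k$ values equal to $a$. By Lemma~\ref{l:one}(a), $W(a\one_k)$ is convex in $a$, vanishes at zero, and has slope in $[0,G]$. So $W(a\one_k)/a$ increases to a limit $c_k\in[0,G]$, with $c_0=0$. Since $0\le y_t\le1$ and $\sum_ty_t\le G$, the same lemma gives
\[
|W(\vv)-W(a\one_X)|\le Ga_-+\text{(sum of the stray values)}.
\]
The analogous bound holds with all values doubled. Setting $\phi(\lambda)=\E\,c_{X_\lambda}$, we obtain $\E W(\vv)/a\to\phi(\lambda)$ and $\E W(2\vv)/a\to2\phi(\lambda)$. Lemma~\ref{l:one}(a) also gives $0\le K(\vv)\le W(2\vv)-2W(\vv)$, so $\E K=o(a)$.

The low and stray users have total expected utility between 0 and $Ga_-+o(1)$. By Lemma~\ref{l:one}(b) and the same approximation of $W$, the high users have total expected utility
\[
a\lambda\,\E[c_{X_\lambda+1}-c_{X_\lambda}]+o(a)=a\lambda\phi'(\lambda)+o(a).
\]
The expected total payment and the honest miner's expected utility are therefore both $a\psi(\lambda)+o(a)$, where $\psi(\lambda)=\phi(\lambda)-\lambda\phi'(\lambda)$.

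For $\lambda'>\lambda$, the miner can add fake bids drawn from $F$ until there are $\lfloor\lambda'/\alpha\rfloor$ bids. By anonymity it then earns $(\lambda/\lambda')\,a\psi(\lambda')+o(a)$. MMIC implies $\psi(\lambda')/\lambda'\le\psi(\lambda)/\lambda$. The function $\phi$ is smooth with $\phi(0)=0$, so the right side tends to zero as $\lambda\to0$. Thus $\psi\le0$, which says that $\phi(\lambda)/\lambda$ is nondecreasing. Because $0\le\phi\le G$, this forces $\phi\equiv0$.

In particular $c_1=0$, so with a single user the honest joint utility is zero at every value. Suppose $y_t(\bb)>0$ for some $\bb$ and $t$. A single user with value $z$ could submit $t$ while the miner fakes the other bids. Their joint utility $zy_t(\bb)-K(\bb)$ is positive for large $z$, contradicting OCA-proofness.
\end{proof}

\section{Conclusions}\label{s:conc}

With sealed bids, the bound on the quantity of demand in the analysis of EIP-1559 can be replaced by a condition on its elasticity. Given enough room above the target block size, one mechanism then has all three guarantees however many users arrive and however large their values are. For equal sizes, this answers the question of~\cite{CRS} positively for every distribution with $\Lambda_F\le G/T$, and negatively for the distribution of Theorem~\ref{t:none}.

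The result has costs that the 1559 mechanism does not. The protocol must open every forwarded bid and supply unbiased randomness, and large gas limits call for extra room. The miner's guarantee holds only in expectation and only for elastic beliefs. By~\cite{CRS}, some departure from the standard model is unavoidable. Like the three guarantees in~\cite{R20}, ours concern a single block, and the only miner--user coalition we treat is the one containing all users.

Two questions remain open. The first is whether mechanisms that do not act as posted prices can use the gap of about~2 between Theorems~\ref{t:main} and~\ref{t:two}. The second is which distributions of infinite index admit a non-trivial sound mechanism.

\end{document}
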